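\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\be}{\mathbf e}
\newcommand{\up}{\uparrow}
\newcommand{\av}[1]{\langle #1\rangle}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{\bf Sharp Polynomial Error Amplification for\\ Mirror Flow Matching with Student-$t$ Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guan, Balasubramanian and Ma bounded the Wasserstein error of flow matching in $\R^d$ with a Student-$t_\nu$ prior, stopped at time $T<1$. Their bound multiplies the velocity error by at least $\exp(c(1-T)^{-2})$, and it requires a target density decaying like $|x|^{-(2d+\nu+2)}$. For the same deterministic sampler and the same notion of error, we reduce the factor to $C(1-T)^{-(d+\nu-1)}$ and the tail exponent to $d+\nu+1$. We prove that the first exponent is optimal in every dimension, and that the second is optimal for $d\ge2$. With a Gaussian prior the factor can be exponential, even for smooth compactly supported targets. On convex domains, our guarantee covers densities that do not vanish at the boundary. A weaker polynomial bound holds for every target with a finite second moment in the dual space. The proofs replace Gr\"onwall's lemma by a sharp inequality for the Jacobian of the flow.
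\end{abstract}

\section{Introduction}

Flow matching \citep{lipman,liu,albergo} turns samples of a prior into samples of a target by solving an ODE. Let $Z_0$ and $Z_1$ be independent draws from the two laws, and put $Z_t=(1-t)Z_0+tZ_1$. The field $v(z,t)=\E[Z_1-Z_0\mid Z_t=z]$ transports the law of $Z_0$ to that of $Z_t$. In practice one learns $v$ up to an error $\varepsilon$, takes Euler steps of size $h$, and stops at a time $T<1$.

\textbf{Constrained Flow Matching.} If the data lie in a convex set, a mirror map can send them to an unconstrained dual space \citep{mdm}, where they may acquire heavy tails. \citet{guan} combined a regularized mirror map with a Student-$t$ prior with $\nu$ degrees of freedom, and called the dual flow \emph{t-Flow}. Their main result (Theorem~7 there, with primal version Theorem~9) compares the target $\pi_1^D$ with the output law $\hat\pi_T^D$:
\begin{equation}\label{eq:old}
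W_2(\pi_1^D,\hat\pi_T^D)\le \frac{e^{6L_1}}{L_1}\sqrt{h^2D_3+\varepsilon^2}+O(1-T),
\qquad L_1=\frac{(d+\nu)B_1}{(1-T)^2}.
\end{equation}
Here $B_1\ge\E|Z_1|$, and $D_3$ is polynomial in $1/(1-T)$. The target must have a bounded density that is $O(|x|^{-\alpha})$ with $\alpha\ge2d+\nu+2$. To certify an error of order $\delta$, \eqref{eq:old} needs $h,\varepsilon\le\exp(-c/\delta^2)$. The authors asked whether the exponential dependence can be improved, and suggested randomizing the sampler.

\subsection{Challenges and Solutions}

\textbf{The Exponential Factor.} The factor $e^{6L_1}$ comes from Gr\"onwall's lemma, which charges the largest value of $\|\nabla v\|$ at every instant. We instead limit how fast trajectories can \emph{approach} one another. Conservation of mass fixes the determinant of the flow, so a limit on contraction in $d-1$ directions is a limit on expansion in the last one. For a Student-$t$ prior, $\nabla v$ lacks the symmetry and the universal lower bound that it has for a Gaussian prior. We recover both by adding one coordinate and measuring displacements perpendicular to the trajectory.

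\textbf{The Tails.} Far from the origin the flow is fast, and a small change in the target density shears neighboring trajectories apart. At distance $R$ the shear can be of order $R^{d+\nu+1-\alpha}$. This determines the critical tail exponent.

\textbf{Contributions.} The sampler is unchanged throughout.
\begin{enumerate}
\item We replace the exponential factor in \eqref{eq:old} by $C(1-T)^{-(d+\nu-1)}$ and weaken the tail condition to $\alpha\ge d+\nu+1$. The target may be arbitrary, even singular, on a bounded set (Theorem~\ref{thm:main}).
\item As a bound on the amplification of velocity error, this is optimal in the power of $1-T$ and, for $d\ge2$, in $\alpha$. No polynomial bound of this kind holds for a Gaussian prior (Theorem~\ref{thm:lower}).
\item The resulting primal guarantee applies to uniform and truncated Gaussian targets, which the earlier hypotheses exclude (Theorem~\ref{thm:primal}). A slower polynomial rate needs only a second moment (Theorem~\ref{thm:general}).
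\end{enumerate}

\section{Ingredients for the Stability of t-Flow}\label{sec:ingredients}

Fix $\nu>2$ and set
\[
n=d+\nu>3,\qquad b=\frac{n}{2\sqrt\nu}\ge1 .
\]
The prior $t_{d,\nu}$ has density $c_0(1+|z|^2/\nu)^{-n/2}$. The target $\mu=\pi_1^D$ always has a finite second moment, and $M^2=\E|Z_0|^2+\E|Z_1|^2=\E|Z_1-Z_0|^2$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $x^{(j)}$ for coordinates and $\be_j$ for basis vectors. For $t\in[0,1)$ define
\[
U=\frac{z-tx}{\sqrt\nu\,(1-t)},\qquad G=(1+|U|^2)^{-n/2},\qquad \omega_t(z)=\int G\,\mu(dx).
\]
The law $\pi_t^D$ of $Z_t$ has density $p_t=c_0(1-t)^{-d}\omega_t$. Given $Z_t=z$, the posterior of $Z_1$ is $G\,\mu(dx)/\omega_t(z)$. Denote its expectation by $\av{\cdot}$, and put
\[
m=\av{x},\qquad V=\av{|x-m|^2},\qquad\text{so that}\qquad v=\frac{m-z}{1-t}.
\]
Let $F_{s,t}$ be the flow map of $v$ from time $s$ to time $t$.

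\begin{lemma}\label{lem:basic}
The field $v$ is $C^1$ on $\R^d\times[0,1)$, and its $z$-derivatives of all orders are continuous. Moreover:
\begin{enumerate}
\item[(i)] $|\nabla_z\log G|\le b/(1-t)$ and $\|\nabla_zm\|\le b\av{|x-m|}/(1-t)$.
\item[(ii)] Every trajectory satisfies $|\ddot z_t|\le bV(z_t,t)/(1-t)^3$.
\item[(iii)] For $0\le s\le t<1$, the map $F_{s,t}$ is defined on all of $\R^d$, pushes $\pi_s^D$ to $\pi_t^D$, and satisfies $\det\nabla F_{s,t}(z)=p_s(z)/p_t(F_{s,t}(z))$.
\end{enumerate}
\end{lemma}

The proofs for this section are in Appendix~\ref{app:A}.

\subsection{Ingredient 1: Field Lines}

After a rescaling, the trajectories of t-Flow are the electric field lines used in Poisson flow generative models \citep{pfgm,pfgmpp}. We borrow that representation. For $t\in(0,1)$ put
\[
y=\frac zt,\qquad r=\frac{\sqrt\nu\,(1-t)}{t},\qquad w=(y,r)\in\R^{d+1},\qquad D=|w-(x,0)|,\qquad \theta=\frac{w-(x,0)}{D}.
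\]
Then $G=(r/D)^n$. Define
\[
H=\int D^{2-n}d\mu,\qquad \rho=\int D^{-n}d\mu=\frac{\omega_t}{r^{n}},\qquad \cE=\int\theta D^{1-n}d\mu,\qquad S=n\av{\theta\theta^\top}\succeq0 .
\]
With $u=(y-m)/r$ we have $\cE=r\rho\,(u,1)$. Let $q=\cE/|\cE|$ be the direction of the field. A prime denotes the derivative along a trajectory with respect to $\tau=-\log r$. Subscripts $s,t$ refer to the original time, and $a^\up$ is the last coordinate of $a\in\R^{d+1}$.

Fix a trajectory $(z_t)$ and a time $s>0$. A displacement $\xi_s$ of $y_s$ evolves linearly as
\[
\xi_t=J_{s,t}\,\xi_s,\qquad J_{s,t}=\frac st\nabla F_{s,t}(z_s).
\]
Let $\eta$ be the component of $(\xi,0)$ perpendicular to $q$. Then
\begin{equation}\label{eq:eta}
|\eta|^2=\xi^\top(I+uu^\top)^{-1}\xi\le|\xi|^2,\qquad (\xi,0)=\eta-\eta^\up(u,1).
\end{equation}
Transversal displacements are a classical tool in the study of orbital stability \citep{hartman}. Here they obey a simple equation.

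\begin{lemma}\label{lem:trans}
Along every trajectory,
\begin{equation}\label{eq:trans}
\eta'=-\eta+(I-2qq^\top)S\eta ,
\end{equation}
and both $|\eta|/r$ and $H$ are nondecreasing.
\end{lemma}

\subsection{Ingredient 2: Conservation of Mass}

Lemma~\ref{lem:trans} bounds singular values from below, and Lemma~\ref{lem:basic}(iii) gives their product. Together they bound the largest one.

\begin{proposition}[Jacobian Inequality]\label{prop:jac}
For $0<s\le t<1$,
\begin{equation}\label{eq:jacfine}
|\xi_t|\le r_t^{1-n}\,\frac{r_s^{n-2}|\cE_s|}{\rho_t}\,|\eta_s| .
\end{equation}
Consequently, for all $z\in\R^d$ and $0\le s\le t<1$,
\begin{equation}\label{eq:jac}
\|\nabla F_{s,t}(z)\|\le\frac{1-t}{1-s}\cdot\frac1{\omega_t(F_{s,t}(z))}.
\end{equation}
\end{proposition}

\begin{example}
Let $\mu$ be uniform on $\{\pm\be_1\}$. The origin is stationary, and $\nabla F_{0,t}(0)$ is diagonal with its last $d-1$ entries equal to $1-t$. By Lemma~\ref{lem:basic}(iii), the first entry is
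\[
\frac{1-t}{\omega_t(0)}=(1-t)\Big(1+\frac{t^2}{\nu(1-t)^2}\Big)^{n/2}.
\]
So \eqref{eq:jac} can be an equality. For fixed $\nu$ this entry grows like $(1-t)^{1-n}$. As $\nu\to\infty$ it tends to $(1-t)e^{t^2/(2(1-t)^2)}$, the type of bound that \citet{ms} obtained for heat flow maps onto Gaussian mixtures.
\end{example}

\section{Mirror Flow Matching}

We recall the method of \citet{guan}. Let $\cK=\{x:\phi_i(x)<0\text{ for all }i\}$, where the finitely many $\phi_i:\R^d\to\R$ are smooth and convex. We take $\cK$ nonempty and bounded, as their estimates also require. For $\kappa>0$ their mirror map is
\[
\nabla\Psi(x)=x+\sum_i(-\phi_i(x))^{-\kappa}\nabla\phi_i(x).
\]
Convexity of the $\phi_i$ gives
\begin{equation}\label{eq:hess}
\nabla^2\Psi\succeq I+\kappa\sum_i(-\phi_i)^{-1-\kappa}\nabla\phi_i\nabla\phi_i^\top .
\end{equation}
The map $\nabla\Psi$ is a diffeomorphism from $\cK$ onto $\R^d$, and its inverse $\nabla\Psi^*$ is $1$-Lipschitz (Appendix~\ref{app:primal}). A primal target $\pi_1^P$ on $\cK$ has the dual target $\mu=(\nabla\Psi)_\#\pi_1^P$.

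Given a learned field $\hat v$, a stopping time $T\in(0,1)$ and a step $h=T/N$, let $t_k=kh$. The sampler computes
\begin{equation}\label{eq:euler}
\bar z_0=Z_0\sim t_{d,\nu},\qquad \bar z_{k+1}=\bar z_k+h\,\hat v(\bar z_k,t_k)\quad(0\le k<N).
\end{equation}
We write $\hat\pi_T^D$ for the law of $\bar z_N$ and $\hat\pi_T^P$ for the law of the primal output $\nabla\Psi^*(\bar z_N)$.

\section{Theoretical Results}\label{sec:results}

We measure the velocity error at the iterates, which is how it enters the proof of \eqref{eq:old}. The field $\hat v$ need only be measurable. Theorem~\ref{thm:general} also treats the error under $\pi_t^D$.

\begin{assumption}[Velocity Error]\label{as:err}
For $0\le k<N$, the error $g_k=\hat v(\bar z_k,t_k)-v(\bar z_k,t_k)$ satisfies $\E|g_k|^2\le\varepsilon^2$.
\end{assumption}

\subsection{Guarantees for Euclidean t-Flow}

\begin{assumption}[Tail of Order $\alpha$]\label{as:tail}
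For some $R_0\ge1$ and $C_0$, the restriction of $\mu$ to $\{|x|>R_0\}$ has a density bounded by $C_0|x|^{-\alpha}$.
\end{assumption}

Nothing is assumed inside the ball, so every compactly supported law qualifies.

\begin{proposition}\label{prop:lip}
Under Assumption~\ref{as:tail} with $\alpha\ge d+\nu+1$, there is $C=C(d,\nu,R_0,C_0)$ such that
\[
\operatorname{Lip}(F_{s,t})\le C(1-t)^{-(d+\nu-1)}\qquad\text{for all }0\le s\le t<1.
\]
\end{proposition}

The proof is in Appendix~\ref{app:lip}. Summing the local errors of the Euler scheme gives our main result.

\begin{theorem}[Error of t-Flow]\label{thm:main}
Let Assumptions~\ref{as:err} and~\ref{as:tail} hold with $\alpha\ge d+\nu+1$. There is $C=C(d,\nu,R_0,C_0)$ such that
\begin{equation}\label{eq:main}
W_2(\pi_1^D,\hat\pi_T^D)\le\frac{C}{(1-T)^{d+\nu-1}}\Big(\varepsilon+\frac{h}{(1-T)^{2\nu+2}}\Big)+(1-T)M .
\end{equation}
The first term alone bounds $W_2(\pi_T^D,\hat\pi_T^D)$.
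\end{theorem}

The proof is in Appendix~\ref{app:main}. Taking $1-T=\delta$ gives error $O(\delta)$ as soon as $\varepsilon\le\delta^{d+\nu}$ and $h\le\delta^{d+3\nu+2}$. For small $h$, the guaranteed rate is thus $\varepsilon^{1/(d+\nu)}$, whereas \eqref{eq:old} gives at best $(\log(1/\varepsilon))^{-1/2}$.

We now compare with other work. The general Wasserstein bounds of \citet{albergo} and \citet{benton} are exponential in a Lipschitz constant of the learned field. \citet{steph} obtains nearly optimal rates for Gaussian priors and weakly log-concave targets. That class excludes heavy tails and disconnected supports. \citet{guantv} prove total variation bounds under regularity assumptions on the true and learned fields.

The closest later work on Student-$t$ priors is \citet{zzcl}. Under a second moment condition, they prove a total variation bound of order $\widetilde O(\mathrm{poly}(d)/N)$ for the Euler sampler on a nonuniform grid with the \emph{exact} velocity. In that setting their step count is much smaller than ours. Their theorem does not allow velocity error and does not bound $W_2$. We determine how that error propagates.

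\subsection{Optimality and the Role of the Prior}

Define the \emph{amplification factor} $\cA_T(\mu)\in[0,\infty]$ as the infimum of all $A$ with the following property. There is a function $\psi$, with $\psi(h)\to0$ as $h\to0$, such that Assumption~\ref{as:err} implies
\[
W_2(\pi_T^D,\hat\pi_T^D)\le A\varepsilon+\psi(h)
\]
for all $h$, $\varepsilon$ and $\hat v$. The proof of \eqref{eq:old} gives $\cA_T\le e^{6L_1}/L_1$. Theorem~\ref{thm:main} gives $\cA_T\le C(1-T)^{1-n}$.

\begin{theorem}[Lower Bounds]\label{thm:lower}
For each $\beta\in[0,1)$ there are $c>0$ and a compactly supported target $\mu_\beta$, with a $C^\infty$ density if $\beta>0$, such that the following hold for all $T\in[1/2,1)$.
\begin{enumerate}
\item[(i)] With the Student-$t$ prior, $\cA_T(\mu_\beta)\ge c\,(1-T)^{-(d+\nu-1)+n\beta}$.
\item[(ii)] With the standard Gaussian prior, $\cA_T(\mu_\beta)\ge c\,(1-T)\exp\big(\frac{(1-\beta)T^2}{2(1-T)^2}\big)$.
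\end{enumerate}
In addition, for the Student-$t$ prior:
\begin{enumerate}
\item[(iii)] If $d\ge2$ and $\alpha<d+\nu+1$, some target with a bounded density and a finite second moment satisfies Assumption~\ref{as:tail} and has $\cA_T=\infty$ for every $T\in(0,1)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Taking $\beta=0$ gives $\cA_T(\mu_0)\asymp(1-T)^{-(d+\nu-1)}$. Letting $\beta\downarrow0$ shows that the exponent cannot be lowered even under the hypotheses of \citet{guan}. Part (ii) and Theorem~\ref{thm:main} separate the two priors exponentially on the same target. This agrees with the greater robustness of heavy-tailed kernels that \citet{pfgmpp} observed experimentally.

\subsection{Primal Space Guarantees}

Let $\ell(x)=\min_i(-\phi_i(x))$ be the smallest slack at $x\in\cK$.

\begin{assumption}[Boundary Behavior]\label{as:primal}
For some $\gamma>-1$, $\ell_0>0$ and $C_P$, the restriction of $\pi_1^P$ to $\{\ell<\ell_0\}$ has a density bounded by $C_P\,\ell^\gamma$.
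\end{assumption}

\begin{theorem}\label{thm:primal}
Let Assumptions~\ref{as:err} and~\ref{as:primal} hold, and let $\kappa\le(1+\gamma)/(d+\nu)$. Then $M<\infty$, and $W_2(\pi_1^P,\hat\pi_T^P)$ is at most the right side of \eqref{eq:main}, with $C$ independent of $T,h,\varepsilon$ and $\hat v$.
\end{theorem}

\citet{guan} require $\kappa\le\gamma/(2d+\nu+2)$, which forces the density to vanish at the boundary. Theorem~\ref{thm:primal} covers every bounded density with the single choice $\kappa=1/(d+\nu)$.

For heavier tails, Theorem~\ref{thm:lower}(iii) rules out a dual bound that is linear in $\varepsilon$. A polynomial primal rate nevertheless survives.

\begin{theorem}[No Tail Assumption]\label{thm:general}
Assume only that $M<\infty$ and that Assumption~\ref{as:err} holds. Let $\delta=1-T$ and
\[
\mathsf p=\delta^2+\frac{2b}{\delta}\Big(1+\frac{9M^2}{\nu\delta^4}\Big)^{n/2}\Big(\varepsilon+4bM^2h\log\frac1\delta\Big).
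\]
Then $\mathbb P(|\bar z_N-F_{0,T}(Z_0)|>\delta)\le\mathsf p$, and
\[
W_2(\pi_1^P,\hat\pi_T^P)\le(M+1)\delta+\operatorname{diam}(\cK)\sqrt{\mathsf p}.
\]
In place of Assumption~\ref{as:err}, suppose that each $\hat v(\cdot,t_k)$ is $\hat L$-Lipschitz and is within $\varepsilon_{\rm tr}>0$ of $v(\cdot,t_k)$ in $L^2(\pi^D_{t_k})$. Then both bounds hold with
\[
\varepsilon=5\,(1+\hat L+8M)^{d/(d+2)}\,\varepsilon_{\rm tr}^{2/(d+2)} .
\]
\end{theorem}

The proofs are in Appendices~\ref{app:primal} and~\ref{app:general}. For small $h$, the choice $\delta=\varepsilon^{1/(2n+3)}$ gives primal error $O(\delta)$. The last statement uses the error that training controls, and it is polynomial in the Lipschitz constant of the network.

\section{Conclusion}

With a Student-$t$ prior, the deterministic Euler sampler amplifies velocity errors by a factor of order $(1-T)^{-(d+\nu-1)}$ in the worst case. For $d\ge2$, a tail of order $\alpha$ guarantees a finite factor exactly when $\alpha\ge d+\nu+1$. These optimality statements concern the coefficient of $\varepsilon$ in the distance to $\pi_T^D$. We do not claim optimality for the coefficient of $h$, or for the rates obtained by choosing $T$ as a function of $\varepsilon$. The constant in \eqref{eq:main} depends on $d$, and we have not tracked that dependence.

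\appendix

\section{Proofs for Section~\ref{sec:ingredients}}\label{app:A}

Two applications of Jensen's inequality give
\begin{equation}\label{eq:jensen}
\rho\ge H^{\frac n{n-2}}\ge\Big(\int D^2d\mu\Big)^{-n/2},\qquad\text{hence}\qquad \av{D^2}=\frac H\rho\le H^{-\frac2{n-2}}\le\int D^2d\mu .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Locally uniformly in $(z,t)$, the $z$-derivatives of $G$ are bounded and $\partial_tG=O(1+|x|)$. The regularity of $v$ follows by dominated convergence.

(i) We have
\begin{equation}\label{eq:gradm}
\nabla_z\log G=-\frac{n(z-tx)}{\nu(1-t)^2+|z-tx|^2},\qquad \nabla_zm=\av{(x-m)(\nabla_z\log G)^\top}.
\end{equation}
The denominator is at least $2\sqrt\nu(1-t)|z-tx|$, which gives both bounds.

(ii) Along a trajectory, $\ddot z=\dot m/(1-t)$ and $\dot U=(m-x)/(\sqrt\nu(1-t)^2)$. Therefore
\[
\Big|\frac d{dt}\log G\Big|=\frac{n|U\cdot\dot U|}{1+|U|^2}\le\frac{b|x-m|}{(1-t)^2}.
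\]
Now use $\dot m=\av{(x-m)\frac d{dt}\log G}$.

(iii) Solutions exist locally, including from time $0$. For $t>0$, \eqref{eq:jensen} gives $|m-y|^2\le\int D^2d\mu$. So $v$ grows at most linearly in $z$ on compact subintervals of $(0,1)$, and no solution explodes forward in time.

For each $x$, the density $c_0(1-t)^{-d}G$ solves the continuity equation with velocity $(x-z)/(1-t)$. Integrating in $x$ gives $\partial_tp_t+\nabla\cdot(p_tv)=0$, and Liouville's formula gives the determinant. Since $F_{s,t}$ is injective, $(F_{s,t})_\#\pi_s^D$ has density $p_t$ on the range of $F_{s,t}$. It has mass one, so it equals $\pi_t^D$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trans}]
We have $d\tau/dt=1/(t(1-t))$ and $dy/dt=(m-y)/(t(1-t))$. Hence
\begin{equation}\label{eq:w}
w'=(m,0)-w=-\cE/\rho .
\end{equation}
Differentiation under the integral gives $\nabla_wH=-(n-2)\cE$ and $\nabla_w\cE=\rho(I-S)$. It follows that $H'=(n-2)|\cE|^2/\rho\ge0$ and $\cE'=(S-I)\cE$.

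Linearizing \eqref{eq:w} shows that $\zeta=(\xi,0)$ satisfies $\zeta'=(S-I)\zeta+\rho^{-2}(\nabla\rho\cdot\zeta)\cE$. Since $\eta-\zeta$ is a scalar multiple of $\cE$, we get $\eta'=(S-I)\eta+\lambda q$ for some scalar $\lambda$. Differentiating $\eta\cdot\cE=0$ and using the symmetry of $S$ gives $\lambda=-2q^\top S\eta$. This is \eqref{eq:trans}.

Finally, $\frac12(|\eta|^2)'=-|\eta|^2+\eta^\top S\eta\ge-|\eta|^2$ and $r'=-r$. So $|\eta|/r$ is nondecreasing.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:jac}]
In the new coordinates, Lemma~\ref{lem:basic}(iii) reads
\begin{equation}\label{eq:det}
\det J_{s,t}=(r_s/r_t)^\nu\rho_s/\rho_t .
\end{equation}
Let $B=J_{s,t}(I+u_su_s^\top)^{1/2}$. Any $\xi_s$ can be written as $(I+u_su_s^\top)^{1/2}a$, and then $|\eta_s|=|a|$ by \eqref{eq:eta}. By Lemma~\ref{lem:trans},
\[
|Ba|=|\xi_t|\ge|\eta_t|\ge(r_t/r_s)|a| .
\]
All singular values of $B$ are thus at least $r_t/r_s$, so
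\[
\|B\|\le\Big(\frac{r_s}{r_t}\Big)^{d-1}\det B=\Big(\frac{r_s}{r_t}\Big)^{n-1}\frac{\rho_s\sqrt{1+|u_s|^2}}{\rho_t}.
\]
As $|\cE|=r\rho\sqrt{1+|u|^2}$, this proves \eqref{eq:jacfine}. Since $D\ge r$, we have $|\cE_s|\le r_s^{1-n}$. Therefore $\|J_{s,t}\|\le(r_t/r_s)/\omega_t(z_t)$, which is \eqref{eq:jac} for $s>0$. The case $s=0$ follows by continuity.
\end{proof}

\section{Proofs for Section~\ref{sec:results}}

We begin with some posterior estimates. Let Assumption~\ref{as:tail} hold with $\alpha>n$. Constants $c,C$ may depend on $d,\nu,\alpha,R_0,C_0$. Then $\int|x|^2d\mu\le C$, so \eqref{eq:jensen} gives
\begin{equation}\label{eq:rholow}
\rho\ge H^{\frac n{n-2}}\ge c(1+|w|)^{-n}.
\end{equation}

\begin{lemma}\label{lem:tail}
Let $|w|\ge2R_0$ and $\cN=\{x:D<|w|/2\}$. Outside $\cN$ the posterior is at most $C\mu$. Moreover,
\begin{align*}
\rho&\le C(|w|^{-n}+|w|^{-\alpha}r^{-\nu}),& |\cE|&\le C(|w|^{1-n}+|w|^{-\alpha}r^{1-\nu}),\\
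\av{\mathbf 1_\cN}&\le C|w|^{n-\alpha}r^{-\nu},& \av{D\mathbf 1_\cN}&\le C|w|^{n-\alpha}r^{1-\nu}.
\end{align*}
If $\alpha=n+1$, then for every $z\in\R^d$ and $t\in[0,1)$,
\begin{equation}\label{eq:mom}
\av{|x|}\le C(1-t)^{-\nu},\qquad V\le C(1+|z|)(1-t)^{-\nu}.
\end{equation}
\end{lemma}

\begin{proof}
On $\cN$ we have $|w|/2<|x|<3|w|/2$, so $\mu$ has density at most $C|w|^{-\alpha}$ there. For $j\in\{n-1,n\}$, scaling gives $\int_{\R^d}D^{-j}dx=Cr^{d-j}$. Outside $\cN$ we have $D\ge|w|/2$. These facts and \eqref{eq:rholow} prove all claims before \eqref{eq:mom}.

Let $\alpha=n+1$. Splitting along $\cN$ gives
\[
\av{|x|}\le C(1+r^{-\nu}),\qquad \av{|x|^2}\le C(1+|w|r^{-\nu}).
\]
These bounds also hold when $|w|<2R_0$, because then $\av{|x|^2}\le2|y|^2+2\av{D^2}\le C$ by \eqref{eq:jensen}. Now use $r^{-\nu}\le t^\nu(1-t)^{-\nu}$ and $|w|\le(|z|+\sqrt\nu)/t$. At $t=0$ the posterior is $\mu$, and \eqref{eq:mom} is immediate.
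\end{proof}

Nonzero vectors satisfy $\big|a/|a|-w/|w|\big|\le2|a-w|/|w|$. Applying this to $a=w-(x,0)$ and to $a=w-(m,0)$ gives
\begin{equation}\label{eq:angle}
\Big|q-\frac w{|w|}\Big|\le\frac{2\av{|x|}}{|w|},\qquad \av{|\theta-q|}\le\frac{4\av{|x|}}{|w|},\qquad |S\eta|\le\frac{4n\av{|x|}}{|w|}\,|\eta| .
\end{equation}
The last bound uses $\theta\cdot\eta=(\theta-q)\cdot\eta$.

\subsection{Proof of Proposition~\ref{prop:lip}}\label{app:lip}

We may take $\alpha=n+1$. Let $t_*=\sqrt\nu/(1+\sqrt\nu)>1/2$ be the time at which $r=1$. On $[0,t_*]$, Lemma~\ref{lem:basic}(i) and \eqref{eq:mom} give $\|\nabla v\|\le C$, so the flow is $C$-Lipschitz there. For $t\ge t_*$ we have $r_t\asymp1-t$. By composition, it suffices to prove
\[
|\xi_t|\le Cr_t^{1-n}\qquad\text{whenever }t_*\le s\le t<1\text{ and }|\xi_s|=1 .
\]
From now on $r\le1$. Since $H$ is nondecreasing, \eqref{eq:jensen} gives
\begin{equation}\label{eq:mono}
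\rho_t\ge H_{s_1}^{n/(n-2)}\qquad\text{for every }s_1\in[s,t].
\end{equation}

\textbf{Dimension one.} By \eqref{eq:det} and \eqref{eq:mono}, $J_{s,t}$ is at most $r_t^{-\nu}$ times the value of $r^\nu\rho H^{-n/(n-2)}$ at time $s$. If $|w|<2R_0$, use $\rho\le H/r^2$ and \eqref{eq:rholow} to bound this value by $Cr^{\nu-2}$. Otherwise Lemma~\ref{lem:tail} and \eqref{eq:rholow} bound it by $C(r^\nu+|w|^{-1})$. Both are at most $C$, and $\nu=n-1$. This settles $d=1$, so let $d\ge2$.

\textbf{A bound from an intermediate time.} Put $Q=r^{n-2}|\cE|H^{-n/(n-2)}$. By \eqref{eq:jacfine} and \eqref{eq:mono},
\begin{equation}\label{eq:Q}
|\xi_t|\le r_t^{1-n}Q_{s_1}|\eta_{s_1}|\qquad\text{for every }s_1\in[s,t].
\end{equation}
If $|w|<2R_0$, then $|\cE|\le H/r$ and \eqref{eq:rholow} give $Q\le Cr^{n-3}\le C$. Otherwise Lemma~\ref{lem:tail} and \eqref{eq:rholow} give $Q\le C(r^{n-2}|w|+r^{d-1}/|w|)$. Define $\sigma=1/(|w|r^\nu)$. In both cases,
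\begin{equation}\label{eq:Qbound}
Q\le C(1+r^{d-2}/\sigma)\le C(1+1/\sigma).
\end{equation}

\textbf{The far region.} By \eqref{eq:mom}, $\av{|x|}\le Cr^{-\nu}=C\sigma|w|$. Also $r/|w|\le\sigma$. Hence \eqref{eq:angle} gives a constant $C_1$ with
\[
|m|\le C_1\sigma|w|,\qquad |S\eta|\le C_1\sigma|\eta|,\qquad 0<q^\up\le C_1\sigma .
\]
Call $w$ \emph{far} if $C_1\sigma<1$. While the trajectory is far, \eqref{eq:trans} and \eqref{eq:w} show that $|\eta|$ and $|w|$ are nonincreasing.

Suppose that the trajectory fails to be far at some time in $[s,t]$, and let $s_1$ be the first such time. Then $|\eta_{s_1}|\le|\eta_s|\le1$, and $Q_{s_1}\le C$ by \eqref{eq:Qbound}. The claim follows from \eqref{eq:Q}.

Suppose instead that it is far throughout $[s,t]$. Then $|\eta|\le1$ and $\sigma\le1/(|w_t|r^\nu)$ on this interval. Thus $\sigma_s\le\sigma_t$ and $\int\sigma\,d\tau\le\sigma_t/\nu$. Initially $|\eta_s^\up|\le q_s^\up\le C_1\sigma_t$. The matrix $I-2qq^\top$ is orthogonal, so \eqref{eq:trans} gives $|(\eta^\up)'+\eta^\up|\le C_1\sigma$. Integrating yields $|\eta_t^\up|\le C\sigma_t$. Finally $|u_t|\le2|w_t|/r_t$, and \eqref{eq:eta} gives
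\[
|\xi_t|\le|\eta_t|+|\eta_t^\up||u_t|\le1+Cr_t^{-\nu-1}\le Cr_t^{1-n},
\]
because $\nu+1\le n-1$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Again take $\alpha=n+1$. Write $\delta=1-T$, and $\|\cdot\|_2$ for the $L^2$ norm of a random vector. The coupling $(Z_1,Z_T)$ gives $W_2(\pi_1^D,\pi_T^D)\le\delta M$. It remains to bound $\|\bar z_N-F_{0,T}(Z_0)\|_2$.

By \eqref{eq:mom}, $|m|\le C\delta^{-\nu}$ up to time $T$. The point $\bar z_{k+1}-hg_k$ is a convex combination of $\bar z_k$ and $m(\bar z_k,t_k)$, with weight $h/(1-t_k)$ on the latter. By induction,
\[
\|\bar z_k\|_2\le C\delta^{-\nu}+t_k\varepsilon .
\]
If $\varepsilon>1$, this already proves the theorem, since $n-1\ge\nu$. So let $\varepsilon\le1$.

Define the local error $\iota_k=\bar z_{k+1}-F_{t_k,t_{k+1}}(\bar z_k)$. Taylor's formula and Lemma~\ref{lem:basic}(ii) give
\begin{equation}\label{eq:local}
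|\iota_k|\le h|g_k|+bh\int_{t_k}^{t_{k+1}}\frac{V(F_{t_k,t}(\bar z_k),t)}{(1-t)^3}\,dt .
\end{equation}
Exact trajectories move toward $m$, so $|F_{t_k,t}(\bar z_k)|\le\max(|\bar z_k|,C\delta^{-\nu})$. With \eqref{eq:mom} we obtain
\[
\sum_{k<N}\|\iota_k\|_2\le\varepsilon+Ch\delta^{-\nu}\int_0^T(1-t)^{-\nu-3}dt\le\varepsilon+Ch\delta^{-2\nu-2}.
\]
Now transport the local errors by the exact flow, as in \citet{hairer}:
\begin{equation}\label{eq:fan}
\bar z_N-F_{0,T}(Z_0)=\sum_{k<N}\big[F_{t_{k+1},T}(\bar z_{k+1})-F_{t_{k+1},T}(\bar z_{k+1}-\iota_k)\big].
\end{equation}
By Proposition~\ref{prop:lip}, the $L^2$ norm of this sum is at most $C\delta^{1-n}\sum_k\|\iota_k\|_2$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The next lemma converts sensitivity along one trajectory into a lower bound on $W_2$. It uses the standard linearization of $W_2$ as a dual Sobolev norm \citep{villani}.

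\begin{lemma}\label{lem:dual}
For any trajectory $(z_t)_{t\in[s,T]}$ and any unit vector $a$,
\[
\cA_T(\mu)\ge\int_s^T|\nabla F_{t,T}(z_t)^\top a|\,dt .
\]
The same holds for the Gaussian prior if $\mu$ has compact support.
\end{lemma}

\begin{proof}
We use only the regularity of $v$, its linear growth for $t>0$, and the fact that its flow transports the positive densities $p_t$. These also hold in the Gaussian case, where $m$ is smooth and bounded.

Let $A$ be admissible in the definition of $\cA_T$. Take a nonzero $f\in C_c^\infty$ supported in the open set $F_{s,T}(\R^d)$. For $t\in[s,T]$, put $f_t=f\circ F_{t,T}$. Its support is $F_{s,t}(F_{s,T}^{-1}(\operatorname{supp}f))$, which stays in a fixed compact set. Let $\varphi:[0,T]\to[0,1]$ be continuous and vanish on $[0,s]$. For $\lambda>0$ define
\[
g(z,t)=\varphi(t)\frac{\nabla f_t(z)}{\|\nabla f_t\|_{L^2(\pi_t^D)}},\qquad \hat v=v+\lambda g,
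\]
with $g=0$ for $t\le s$. The field $g$ is bounded, uniformly continuous, and Lipschitz in $z$.

Let $Y^\lambda$ solve the ODE for $\hat v$ from $Z_0$. For each value of $Z_0$, the Euler iterates converge to $Y^\lambda$ as $h\to0$, and $Y^\lambda\to Y^0$ as $\lambda\to0$. Both limits are uniform in time. Since $\E|g(Y_t^0,t)|^2\le1$, bounded convergence shows that the smallest $\varepsilon$ in Assumption~\ref{as:err} satisfies $\limsup_{h\to0}\varepsilon\le\lambda+o(\lambda)$. By lower semicontinuity of $W_2$,
\[
W_2(\pi_T^D,\operatorname{Law}(Y_T^\lambda))\le A\lambda+o(\lambda).
\]
Taylor expansion of $f$ under an optimal coupling gives
\[
\E f(Y_T^\lambda)-\E f(Y_T^0)\le A\lambda\|\nabla f\|_{L^2(\pi_T^D)}+o(\lambda).
\]
On the other hand, $\partial_tf_t+v\cdot\nabla f_t=0$ and $Y_s^\lambda=Y_s^0$. So the left side equals
\[
\lambda\int_s^T\E\big[\nabla f_t(Y_t^\lambda)\cdot g(Y_t^\lambda,t)\big]dt=\lambda\int_s^T\varphi(t)\|\nabla f_t\|_{L^2(\pi_t^D)}dt+o(\lambda).
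\]
Let $\lambda\to0$ and then $\varphi\uparrow\mathbf 1_{(s,T]}$. We obtain
\[
\int_s^T\|\nabla f_t\|_{L^2(\pi_t^D)}\,dt\le A\|\nabla f\|_{L^2(\pi_T^D)}.
\]
Apply this to $f(z)=j^{-1}\chi(z)\sin(j\,a\cdot z)$, where $\chi$ is a bump function near $z_T$. Note that $Y_t^0$ is a continuous function of $Y_T^0$. As $j\to\infty$, the Riemann--Lebesgue lemma gives
\[
\int_s^T\Big(\E\big[\chi(Y_T^0)^2\,|\nabla F_{t,T}(Y_t^0)^\top a|^2\big]\Big)^{1/2}dt\le A\big(\E\chi(Y_T^0)^2\big)^{1/2}.
\]
Shrinking the support of $\chi$ to $z_T$ completes the proof.
\end{proof}

\textbf{Parts (i) and (ii).} Let $\mu_\beta$ be invariant under sign changes of each coordinate, with compact support in
\[
\{x:|x|\ge1,\ (x^{(1)})^2\ge(1-\beta)|x|^2\}.
\]
For $\beta=0$ take the uniform law on $\{\pm\be_1\}$. For $\beta>0$ take any such law with a smooth density. By symmetry, $z_t=0$ is a trajectory and $\nabla m(0,t)$ is diagonal. By \eqref{eq:gradm}, its first entry is
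\[
\Big\langle\frac{nt\,(x^{(1)})^2}{\nu(1-t)^2+t^2|x|^2}\Big\rangle\ge\frac{(1-\beta)nt}{\nu(1-t)^2+t^2}=\frac{(1-\beta)n}2\,(1-t)\frac d{dt}\log(1+r_t^{-2}).
\]
Integrating $\nabla v=(\nabla m-I)/(1-t)$ gives
\[
|\nabla F_{t,T}(0)^\top\be_1|\ge\frac{1-T}{1-t}\Big(\frac{1+r_T^{-2}}{1+r_t^{-2}}\Big)^{(1-\beta)n/2}.
\]
For the Gaussian prior, $\nabla m(0,t)=t\av{xx^\top}/(1-t)^2$. The same computation gives the lower bound
\[
\frac{1-T}{1-t}\exp\Big(\frac{1-\beta}2\Big[\frac{T^2}{(1-T)^2}-\frac{t^2}{(1-t)^2}\Big]\Big).
\]
In both cases, integrate over $t\in(0,1/2]$ and apply Lemma~\ref{lem:dual}.

\textbf{Part (iii).} It suffices to treat $n<\alpha<n+1$. Let $\mu$ have density
\[
c_\alpha(1+|x|)^{-\alpha}\,\mathbf 1\{x^{(2)}>0\}.
\]
We work on $[T/2,T]$, where $r\asymp1$. Constants may now depend on $T$. Start a trajectory from $y=R\be_1$ at time $T/2$, and let $R\to\infty$. In this part we set $\sigma=R^{n-\alpha}$, so that $1/R\ll\sigma\ll1$.

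\emph{The trajectory.} As long as $|w|\asymp R$, Lemma~\ref{lem:tail} gives $\av{|x|}=O(R\sigma)$. Since $(y/r)'=m/r$, a continuity argument shows that
\[
y=(r/r_{T/2})R\,\be_1+O(R\sigma)
\]
on the whole interval. By \eqref{eq:rholow}, Lemma~\ref{lem:tail} and \eqref{eq:angle},
\[
\rho\asymp R^{-n},\qquad u^{(1)}\asymp R,\qquad q=\be_1+O(\sigma),\qquad \av{\theta^\up}=O(\sigma),\qquad |S\eta|=O(\sigma)|\eta| .
\]
Lemma~\ref{lem:tail} also gives $|m^{(2)}|\le C+\av{(|y^{(2)}|+D)\mathbf 1_\cN}\le C(1+|y^{(2)}|)$. Hence $y^{(2)}=O(1)$ by Gr\"onwall's lemma.

\emph{The displacement.} Fix $s\in[T/2,3T/4]$ and take $\xi_s=\be_2$. All estimates below are uniform in $s$. By \eqref{eq:trans}, $\tilde\eta=(r_s/r)\eta$ solves $\tilde\eta'=(I-2qq^\top)S\tilde\eta$. It starts from $\be_2-q^{(2)}q$. Therefore $\tilde\eta_s^\up=O(\sigma^2)$, and $\tilde\eta=\be_2+O(\sigma)$ on $[s,T]$. Since $\theta^\up>0$ and $q^\up=O(\sigma)$, we get
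\[
(\tilde\eta^\up)'=n\av{\theta^\up(\theta\cdot\tilde\eta)}-2q^\up(q^\top S\tilde\eta)=n\av{\theta^\up\theta^{(2)}}+O(\sigma^2).
\]
Outside $\cN$ we have $\theta^\up=O(1/R)$. On $\cN$ we have $(1+|x|)^{-\alpha}=(1+|y|)^{-\alpha}(1+O(D/R))$. Moreover $n\theta^\up\theta^{(2)}D^{-n}=r\,\partial_{x^{(2)}}D^{-n}$. Using $\int D^{-n}dx=O(1)$ and $\int_{\cN^c}D^{-n-1}dx=O(1/R)$, we find
\[
n\av{\theta^\up\theta^{(2)}\mathbf 1_\cN}=\frac{c_\alpha r(1+|y|)^{-\alpha}}{\rho}\Big(\int_{x^{(2)}>0}\partial_{x^{(2)}}D^{-n}\,dx+O(1/R)\Big).
\]
The prefactor is of order $\sigma$. The integral equals $-\int_{\{x^{(2)}=0\}}D^{-n}$. This is at most $-c$, because $y^{(2)}=O(1)$ and $r\asymp1$. So $(\tilde\eta^\up)'\le-c\sigma$ for large $R$, and hence $\eta_T^\up\le-c\sigma$.

By \eqref{eq:eta}, $\xi_T^{(1)}=\eta_T^{(1)}-\eta_T^\up u_T^{(1)}\ge cR\sigma-C$. It follows that
\[
|\nabla F_{s,T}(z_s)^\top\be_1|\ge\frac Ts\,\xi_T^{(1)}\ge cR^{n+1-\alpha}-C\qquad\text{for all }s\in[T/2,3T/4].
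\]
Apply Lemma~\ref{lem:dual} and let $R\to\infty$ to get $\cA_T=\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:primal}}\label{app:primal}

Fix $x^\circ\in\cK$ and let $\ell^\circ=\ell(x^\circ)$. If $x\in\cK$ and $-\phi_i(x)\le\ell^\circ/2$, convexity gives
\begin{equation}\label{eq:slater}
\nabla\phi_i(x)\cdot(x-x^\circ)\ge\phi_i(x)-\phi_i(x^\circ)\ge\ell^\circ/2 .
\end{equation}
The remaining constraints contribute a bounded amount to $\nabla\Psi(x)$. Hence $|\nabla\Psi(x)|\to\infty$ as $\ell(x)\to0$. By \eqref{eq:hess}, $\nabla\Psi$ is an injective local diffeomorphism with a $1$-Lipschitz inverse. It is proper, so it is onto $\R^d$.

Since $\cK$ is bounded, $z=\nabla\Psi(x)$ satisfies $|z|\le C\ell(x)^{-\kappa}$. For large $|z|$ we thus have $\ell(x)\le C|z|^{-1/\kappa}<\min(\ell_0,\ell^\circ/2)$. By \eqref{eq:slater}, the constraint attaining $\ell(x)$ has $|\nabla\phi_i(x)|\ge c$. Then \eqref{eq:hess} gives $\det\nabla^2\Psi(x)\ge c\,\ell(x)^{-1-\kappa}$. By change of variables, the dual density at $z$ is at most
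\[
C\ell(x)^{\gamma+1+\kappa}\le C|z|^{-1-(1+\gamma)/\kappa}\le C|z|^{-(n+1)} .
\]
So Assumption~\ref{as:tail} holds with $\alpha=n+1$, and in particular $M<\infty$. Theorem~\ref{thm:main} applies, and $W_2(\pi_1^P,\hat\pi_T^P)\le W_2(\pi_1^D,\hat\pi_T^D)$. \qed

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}

Let $Y_t=F_{0,t}(Z_0)$ and $\omega_*=(1+9M^2/(\nu\delta^4))^{-n/2}$. Since $\|v(Y_t,t)\|_2\le M$, the variable $\sup_{t\le T}|Y_t|$ has $L^2$ norm at most $2M$. So the event $\Omega=\{\sup_{t\le T}|Y_t|\le2M/\delta\}$ has probability at least $1-\delta^2$. On $\Omega$, Jensen's inequality gives $\omega_t(Y_t)\ge\omega_*$ for all $t\le T$.

\textbf{An adapted metric.} Let $\mathsf d_t$ be the length metric with line element $\omega_t(z)|dz|/(1-t)$. By \eqref{eq:jac},
\[
\mathsf d_t(F_{s,t}(z),F_{s,t}(\tilde z))\le|z-\tilde z|/\delta\qquad(s\le t\le T).
\]
By Lemma~\ref{lem:basic}(i), $\log\omega_t$ is $b/(1-t)$-Lipschitz. Integrating along any path from $z$ to $\tilde z$ gives
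\[
\mathsf d_t(z,\tilde z)\ge\frac{\omega_t(z)}b\Big(1-e^{-b|z-\tilde z|/(1-t)}\Big).
\]
Let $\Delta_k=\delta^{-1}\sum_{j<k}|\iota_j|$. Telescoping as in \eqref{eq:fan} gives $\mathsf d_t(Y_t,F_{t_k,t}(\bar z_k))\le\Delta_k$ for $t\in[t_k,T]$. On the event $\Omega_k=\Omega\cap\{2b\Delta_k\le\omega_*\}$, it follows that
\begin{equation}\label{eq:close}
|Y_t-F_{t_k,t}(\bar z_k)|\le\frac{(1-t)\log2}{b}\qquad(t_k\le t\le T).
\end{equation}

\textbf{Summing the local errors.} At the two points in \eqref{eq:close}, the kernels $G$ differ by a factor of at most $2$, and the posteriors by a factor of at most $4$. So $V(F_{t_k,t}(\bar z_k),t)\le4V(Y_t,t)$ on $\Omega_k$. Also
\[
\E V(Y_t,t)\le\E|Z_1-Z_t|^2=(1-t)^2M^2 .
\]
Inequality \eqref{eq:local} needs no tail assumption. It shows that $\Sigma=\delta^{-1}\sum_{k<N}\mathbf 1_{\Omega_k}|\iota_k|$ satisfies
\[
\E\Sigma\le\delta^{-1}\big(\varepsilon+4bM^2h\log(1/\delta)\big).
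\]
On $\Omega\setminus\Omega_N$, consider the first $k$ for which $\Omega_k$ fails. Then $\Sigma\ge\Delta_k>\omega_*/(2b)$. Markov's inequality gives $\mathbb P(\Omega_N^c)\le\mathsf p$.

On $\Omega_N$ we have $|\bar z_N-Y_T|\le\delta$ by \eqref{eq:close}. The primal bound follows because $\nabla\Psi^*$ is $1$-Lipschitz with values in $\cK$, and $W_2(\pi_1^D,\pi_T^D)\le\delta M$.

\textbf{Error under the training law.} The argument used Assumption~\ref{as:err} only through $\E[\mathbf 1_{\Omega_k}|g_k|]\le\varepsilon$. We verify this under the alternative hypothesis. Put
\[
\Lambda=1+\hat L+8M,\qquad \vartheta=2(\varepsilon_{\rm tr}/\Lambda)^{2/(d+2)} .
\]
If $\vartheta>1$, then $\varepsilon=5\Lambda\vartheta/2>1$ and $\mathsf p>1$, so both claims are trivial. Assume $\vartheta\le1$.

Fix $t=t_k$. Let $a=(1-t)/b$ and $g=\hat v(\cdot,t)-v(\cdot,t)$. Let $\mathcal B$ be the ball of radius $2a$ about $Y_t$, and $L$ the Lipschitz constant of $g$ on $\mathcal B$. By Lemma~\ref{lem:basic}(i), $V\le e^4V(Y_t,t)$ on $\mathcal B$, and hence
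\[
aL\le\hat L+1+\frac{e^2\sqrt{V(Y_t,t)}}{1-t},\qquad \E[aL]\le\Lambda .
\]
On $\Omega_k$, the ball of radius $\vartheta a$ about $\bar z_k$ lies in $\mathcal B$. Averaging over that ball gives
\[
|g_k|\le\vartheta aL+\Big(\frac2\vartheta\Big)^{d/2}\Big(\frac1{\operatorname{vol}\mathcal B}\int_{\mathcal B}|g|^2\Big)^{1/2}.
\]
A shift of length at most $2a$ changes $p_t$ by a factor of at most $e^2$. So the last average has expectation at most $e^2\varepsilon_{\rm tr}^2$. Therefore
\[
\E[\mathbf 1_{\Omega_k}|g_k|]\le\vartheta\Lambda+e\,(2/\vartheta)^{d/2}\varepsilon_{\rm tr}=(2+e)\Lambda^{\frac d{d+2}}\varepsilon_{\rm tr}^{\frac2{d+2}}\le\varepsilon ,
\]
as required. \qed

\end{document}
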